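# Noise-trained RandONets learn the dynamics of PDEs: sharp latent dimension and optimal sample exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection-based Operator Networks (RandONets) identify the right-hand side of a PDE by linear least squares. An accurate right-hand side does not by itself give an accurate simulation, because the data occupy a null set and the projected vector field need not be Lipschitz, or even single-valued. Here we prove that training with Gaussian noise on the projected inputs overcomes both difficulties. The learned ODE, in a fixed number $n$ of random coordinates, converges to the PDE dynamics at an algebraic rate. No inertial manifold is needed, and the result covers every invariant measure of the periodic 2D Navier–Stokes equations with a smooth force. For a regular $d$-dimensional data distribution, $n>d+1$ suffices, and the method can fail at $n=d+1$ for every integer $d$. For $n\ge d+2$, the forecast error from $s$ snapshots has exponent $1/d$ with exact time derivatives and $1/(d+2)$ with noisy ones. Both exponents are minimax optimal for integer $d\ge2$. The proof rests on an inequality that bounds the forecast error by the product of two regression errors, divided by the noise level.

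## 1 Introduction

Neural identification of the right-hand side (RHS) of a PDE goes back to the 1990s [2]. Fabiani, Kevrekidis, Siettos and Yannacopoulos [1] showed that random projections, random Fourier features and least squares perform this task with high numerical accuracy, and gave a universal approximation result for the resulting RandONets. A RHS is usually learned in order to be integrated, preferably in few variables [3]. Approximation on the data does not justify this step. The computed trajectory leaves the data set, and Gronwall's inequality involves the Lipschitz constant of the network, which may diverge as the fit improves.

The classical justification for a reduced ODE is an inertial manifold, whose construction requires restrictive spectral conditions [4]. Without one, a generic projection of rank $n>2d$ still has a Hölder inverse on an attractor of box dimension $d$ [5]. There are attractors for which no projection has even a log-Lipschitz inverse [6], and the well-posed reduced ODE of [7] needs strong additional hypotheses. Below $2d$, the projected attractor may cross itself. Schroer, Sauer, Ott and Yorke [8] observed that one-step prediction remains possible at most points when $n>d$, and Barański, Gutman and Śpiewak [9] proved such statements. An ODE must also be right at every intermediate time, and its trajectories cannot cross. Recent approaches to reliable learned dynamics match invariant measures [10], constrain the energy [11], or assimilate observations continuously [12].

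Here we show that a single least-squares fit is enough, provided its inputs are perturbed by Gaussian noise of size $\sigma$. We prove the following.

1. **Convergence.** For any invariant measure on a set of box dimension $d$, and for natural transient ensembles, the learned ODE converges if $n>\max(2d,d+1)$.
2. **Sharp latent dimension.** If balls of radius $r$ have mass $O(r^d)$, then $n>d+1$ suffices. The method can fail at $n=d+1$.
3. **Optimal exponents.** In that regular case, with $n\ge d+2$, the error is $e^{\lambda t}s^{-1/d+\varepsilon}$ for exact labels and $e^{\lambda t}s^{-1/(d+2)+\varepsilon}$ for noisy labels. For invariant measures, $\lambda$ is the stability exponent of the PDE itself. Without regularity, the same exponents are approached as $n$ increases.
4. **Statistics.** Invariant measures are reproduced over polynomially long times.

The central estimate has the form
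$$\text{forecast error}\ \lesssim\ e^{\lambda t}\,(\text{decoder error})\Big(1+\frac{\text{RHS error}}{\sigma}\Big).$$
It requires neither injectivity of the projection nor a Lipschitz bound on the network.

Several ingredients are borrowed. Input noise is an established regularizer and stabilization heuristic [13]. Smoothing a continuity equation by conditional expectation is standard [14], and conditional-expectation closures are studied in [15]. Our main identity is a commutator formula in the spirit of DiPerna–Lions and Constantin–E–Titi [16]. Control of a learned flow through its divergence and an interpolation inequality appears in [17].

Section 2 sets up the problem. Section 3 defines the scheme and proves convergence. Section 4 treats the PDE examples and the lower bounds, and Section 5 concludes.

## 2 Description of the problem

Let $H$ be a real Hilbert space with a finite or countable orthonormal basis $(e_j)$, and let $\mathcal K\subset H$ be compact. Let $S(t):\mathcal K\to\mathcal K$ be a semigroup with $C^1$ orbits solving
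$$\dot u=F(u).$$
States are sampled from a probability measure $\mu$ on $\mathcal K$. We assume:

**(A1) Stability.** $\|S(t)u-S(t)v\|\le C_0e^{\lambda t}\|u-v\|$ on $\mathcal K$.

**(A2) Smoothness.** The map $F:\mathcal K\to H$ is Hölder with every exponent below one. For every $k$,
$$\sup_{u\in\mathcal K}\big(|\langle u,e_j\rangle|+|\langle F(u),e_j\rangle|\big)=O(j^{-k}).$$

**(A3) Dimension.** The upper box dimension of $\mathcal K$ is at most $d$, with $d>0$. Also, $\mu(B(u,r))\le Cr^{d_0}$ for all $u,r$ and some $d_0\in[0,d]$. The choice $d_0=0$ is always possible. We call $\mu$ *regular* if $d_0=d$.

**(A4) Sampling law.** There are $c\ge0$ and $h\in L^2(\mu)$, with $h\le c$, such that
$$\int\dot\psi\,d\mu=\int\psi h\,d\mu$$
whenever $\psi$ and $\dot\psi(v)=\frac{d}{dt}\psi(S(t)v)|_{t=0}$ are continuous on $\mathcal K$. We take $\lambda>c$.

Invariant measures satisfy (A4) with $h=0$ and $c=0$. Transient data are also covered. Let $\mu$ be the law of $u=S(\theta)u_0$, where $u_0$ has any law on $\mathcal K$ and $\theta$ is independent with density $t^2e^{-t}/2$. Integration by parts gives (A4) with $h=\mathbb E[1-2/\theta\mid u]$ and $c=1$.

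The encoder is the Johnson–Lindenstrauss layer of [1], written without a mesh:
$$Ru=\sum_j\langle u,e_j\rangle\,\omega_j\in\mathbb R^n,\qquad \omega_j\ \text{i.i.d. }\mathcal N(0,I_n).$$
Given $R$, the data are $s$ i.i.d. pairs $(u_i,y_i)$ with $u_i\sim\mu$. The labels are *exact* if $y_i=RF(u_i)$. They are *noisy* if they are uniformly bounded and $\mathbb E[y_i\mid u_i]=RF(u_i)$. We seek an ODE in $\mathbb R^n$ and a decoder that forecast $S(t)u$ for a new state $u\sim\mu$.

Throughout Section 3 we assume $n>d+\max(1,d-d_0)$ and set
$$\gamma=\min\Big\{n-d-1,\ \frac{n-2d+d_0}{n-d_0}\Big\}\in(0,1],\qquad
\kappa=\begin{cases}d+1-\gamma&\text{for exact labels},\\ d+2&\text{for noisy labels}.\end{cases}\tag{1}$$

## 3 Methods

We write $A\lesssim B$ if, for every $\eta>0$, one has $A\le C_\eta\sigma^{-\eta}B$ for all small $\sigma$. A term $O(\sigma^\infty)$ is smaller than every power of $\sigma$. Constants may depend on the system, on $R$ and on fixed parameters, but not on $\sigma$, time or the training sample.

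### 3.1 Preliminaries on noisy random projections

Almost surely $|\omega_j|\le Cj$. By (A2), the series defining $R$ then converges uniformly on $\mathcal K$ and $F(\mathcal K)$, and $\frac d{dt}RS(t)u=RF(S(t)u)$. Let $w$ be a difference of two points of $\overline{\operatorname{conv}}\,\mathcal K$, or of $F(\mathcal K)$. Summing $|\langle w,e_j\rangle|\le\|w\|^{1-\eta}(C_kj^{-k})^\eta$ gives
$$|Rw|\le C_\eta\|w\|^{1-\eta}\quad(0<\eta<1),\qquad\text{and hence}\qquad |Rw|\lesssim\|w\|+\sigma.\tag2$$

Let $u\sim\mu$ and $Z\sim\mathcal N(0,I_n)$ be independent, and put $X=Ru+\sigma Z$. Write $\varphi_\sigma$ for the density of $\sigma Z$. The density of $X$ and the conditional law of $u$ are
$$p(x)=\int\varphi_\sigma(x-Rv)\,d\mu(v),\qquad \pi_x(dv)=\frac{\varphi_\sigma(x-Rv)}{p(x)}\,\mu(dv).$$
Integration against $\pi_x$ is denoted by $\pi_x[\cdot]$, and inside the brackets $z=(x-Rv)/\sigma$. Define
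$$f(x)=\pi_x[RF],\qquad \bar u(x)=\pi_x[v],\qquad \bar h(x)=\pi_x[h],\qquad \mathcal E=\mathbb E\|u-\bar u(X)\|^2.$$
Thus $f$ and $\bar u$ are the least-squares RHS and decoder for infinite data. For bounded $\psi$ and $a\in\mathbb R^n$, differentiation gives
$$a\cdot\nabla\pi_x[\psi]=-\sigma^{-1}\pi_x\big[(\psi-\pi_x[\psi])\,a\cdot z\big].\tag3$$

Put $L=(\log 1/\sigma)^{2/3}$. Then $e^L\lesssim1$ and $\mathbb P(|Z|>L)=O(\sigma^\infty)$. Moreover, uniformly on $\mathbb R^n$,
$$|\nabla^k\varphi_\sigma|\le C_k(L/\sigma)^k\varphi_\sigma+O(\sigma^\infty).\tag4$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Let $P$ be a probability mixture of translates of $\varphi_\sigma$, and let $Q$ be the same mixture weighted by uniformly bounded labels. For fixed $A\in\mathbb R$, (4) and the chain rule give
$$\frac{|\nabla^kP|}{P}+|\nabla^k(Q/P)|+|\nabla^k\chi(P/\sigma^A)|\lesssim\sigma^{-k}\qquad\text{on }\{P\ge\sigma^A\}.\tag5$$
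Splitting at $|z|=L$ also gives $\pi_x[|z|^2]\lesssim1$ on $\{p\ge\sigma^A\}$.

Finally, let $\mathcal T$ be the $L\sigma$-neighbourhood of $R\mathcal K$. By (A3) and (2),
$$\operatorname{vol}\mathcal T\lesssim\sigma^{n-d}.\tag6$$
Outside $\mathcal T$, both the supremum and the integral of $p$ are $O(\sigma^\infty)$.

### 3.2 Preliminaries on random Fourier features

The branch network [1, 18] is
$$g_w(x)=\sum_{j=1}^M\big(w_j\cos(\alpha_j\cdot x)+w_{M+j}\sin(\alpha_j\cdot x)\big),\qquad \alpha_j\ \text{i.i.d. }\mathcal N(0,\ell^{-2}I_n).$$
Its weights lie in $\mathbb R^n$ or in $H$, and $|w|^2=\sum_j\|w_j\|^2$.

We use local polynomial reproduction [19, Theorem 3.14]. For each $k$ there are $C_k,\rho_k>0$ with the following property. Suppose that points $a_j$ form a finite $\rho$-net of the closed unit ball, with $\rho\le\rho_k$. Then for each $a$ in the ball there are numbers $c_j$ such that:

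- $\sum_jc_jP(a_j)=P(a)$ for every polynomial $P$ of degree less than $k$;
- $\sum_j|c_j|\le C_k$;
- $c_j=0$ whenever $|a_j-a|>C_k\rho$.

### 3.3 Noise-trained RandONets

Fix any $b>0$ and choose
$$s=\lceil\sigma^{-\kappa-3b}\rceil,\qquad \ell=\sigma^{1+b},\qquad M=\lceil\sigma^{-n(1+3b)}\rceil,\qquad \Lambda=\ell^{3n+8}.\tag7$$
The learned RHS $g=g_w$ minimizes the Tikhonov functional
$$\frac1s\sum_{i=1}^s\mathbb E_Z\big|g_w(Ru_i+\sigma Z)-y_i\big|^2+\Lambda|w|^2.\tag8$$
The decoder $D:\mathbb R^n\to H$ minimizes (8) with labels $u_i$ in place of $y_i$. The forecast is $D(x(t))$, where
$$\dot x=g(x),\qquad x(0)=X=Ru+\sigma Z.\tag9$$
The pair $(u,Z)$ is independent of the training. No noise is added during the integration.

#### 3.3.1 RandONets as convergent models of the dynamics

The first proposition applies to any vector field. The auxiliary function $q$ will let us discard regions where data are scarce.

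**Proposition 1 (Regression errors control forecasts).** Let $g$ be any bounded $C^1$ vector field, let $x(t)$ solve (9), and let $q$ be $C^1$ with $0\le q\le p$. Set
$$\delta=\int(p-q),\qquad \Delta=\int|\operatorname{div}(gq)+\bar hq|,$$
$$\mathcal R=\mathbb E\Big[\frac qp(X)\,\big((RF(u)-g(X))\cdot Z-\sigma h(u)\big)^2\Big].$$
For each $T$ there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le2(\delta+Te^{cT}\Delta)$, such that the following hold.

(a) On $\mathcal G$, $q(x(t))>0$ for all $t\le T$. For measurable $a\ge0$ and $t\le T$,
$$\mathbb E[1_{\mathcal G}\,a(x(t))]\le2e^{ct}\int aq.$$

(b) One has
$$\mathbb E\Big[1_{\mathcal G}\sup_{t\le T}e^{-\lambda t}\|\bar u(x(t))-S(t)u\|\Big]\le C_0\sqrt{2\mathcal E}\,\Big(1+\frac{2\sqrt{\mathcal R}}{(\lambda-c)\sigma}\Big).$$

(c) If $h=0$ and $c=0$, the density of $x(T)$ is within $\delta+T\Delta$ of $q$ in $L^1$.

*Proof.* Let $\Phi_t$ be the flow of $g$. Put $J_t=(q\circ\Phi_t)\det\nabla\Phi_t$ and $r=\operatorname{div}(gq)+\bar hq$. Liouville's formula gives
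$$\partial_tJ_t=-(\bar h\circ\Phi_t)J_t+(r\circ\Phi_t)\det\nabla\Phi_t.$$
Since $\bar h\le c$, we obtain $e^{ct}J_t\ge p-Y$ for $t\le T$, where
$$Y=p-q+\int_0^Te^{c\tau}|r\circ\Phi_\tau|\det\nabla\Phi_\tau\,d\tau,\qquad \int Y\le\delta+Te^{cT}\Delta.$$
Let $\mathcal G=\{Y(X)\le p(X)/2\}$. Markov's inequality gives the probability bound. On $\mathcal G$ we have $p(X)\le2e^{ct}J_t(X)$, and $\Phi_t$ carries the density $J_t$ to $q$. This proves (a). If $h=0$ and $c=0$, then $|J_T-p|\le Y$, which proves (c).

For (b), apply (A4) to $v\mapsto\psi(v)\varphi_\sigma(x-Rv)$. This gives
$$\pi_x[\dot\psi]=-\pi_x\big[\psi\,(\sigma^{-1}RF\cdot z-h)\big].\tag{10}$$
The case $\psi=1$ reads
$$\pi_x[\sigma^{-1}RF\cdot z-h]=0,\qquad\text{that is,}\qquad \operatorname{div}(fp)=-\bar hp.\tag{11}$$
Thus $\psi$ may be replaced by $\psi-\pi_x[\psi]$ on the right of (10). The identity extends to $H$-valued $\psi$ by taking components.

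Let $G_\theta(x)=\pi_x[S(\theta)v]$. For $\psi=S(\theta)$ we have $\partial_\theta G_\theta=\pi_x[\dot\psi]$. Combining (3) and (10) yields
$$\frac d{d\tau}G_{t-\tau}(x(\tau))=\pi_x\Big[\big(S(t-\tau)v-G_{t-\tau}(x)\big)\Big(\frac{(RF(v)-g(x))\cdot z}{\sigma}-h(v)\Big)\Big]_{x=x(\tau)}.\tag{12}$$
By (A1), the norm of the right side is at most $C_0e^{\lambda(t-\tau)}B(x(\tau))$, where
$$B(x)=\iint\|v-v'\|\,\big|\sigma^{-1}(RF(v)-g(x))\cdot z-h(v)\big|\,\pi_x(dv)\,\pi_x(dv').$$
Integrate (12) over $[0,t]$. Since $G_0=\bar u$, another use of (A1) gives, for all $t$,
$$e^{-\lambda t}\|\bar u(x(t))-S(t)u\|\le C_0\int\|v-u\|\,\pi_X(dv)+C_0\int_0^te^{-\lambda\tau}B(x(\tau))\,d\tau.$$
Two copies of $u$ that are conditionally independent given $X$ have mean squared distance $2\mathcal E$. Hence the first integral has mean at most $\sqrt{2\mathcal E}$. Cauchy–Schwarz gives $\int Bq\le\sigma^{-1}\sqrt{2\mathcal E\mathcal R}$. Applying (a) to the second integral proves (b). ∎

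For $g=f$ and $q=p$, equation (11) gives $\delta=\Delta=0$. In general, Proposition 1 asks for both squared regression errors to be $o(\sigma)$. The next proposition establishes this by the usual potential-theoretic argument for random projections, compare [5, 8, 9].

**Proposition 2 (Regression errors).** For almost every $R$,
$$\mathcal E\lesssim\sigma^{1+\gamma},\qquad \mathbb E|RF(u)-f(X)|^2\lesssim\sigma^{1+\gamma}.$$

*Proof.* Adding independent noise cannot reduce the least-squares error. Both quantities are therefore nondecreasing in $\sigma$, and it suffices to treat dyadic $\sigma$.

Let $u,v$ be conditionally independent copies given $X$. The law of $(u,v,X)$ is
$$\frac{\varphi_\sigma(x-Ru)\,\varphi_\sigma(x-Rv)}{p(x)}\,\mu(du)\,\mu(dv)\,dx.$$
Except with probability $O(\sigma^\infty)$, both $Ru$ and $Rv$ lie within $L\sigma$ of $X$.

Fix $\eta>0$ and let $\sigma'=\sigma^{1+\eta}$. For small $\sigma$, (2) shows that $R$ maps $\mathcal K\cap B(u,\sigma')$ into $B(Ru,\sigma)$. Consequently,
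$$p(x)\ge e^{-L-1}\varphi_\sigma(x-Ru)\,\mu(B(u,\sigma'))\qquad\text{if }|x-Ru|\le L\sigma.$$
It follows that $\mathbb P(r<\|u-v\|\le2r)\le e^{L+1}I_r+O(\sigma^\infty)$, where
$$I_r=\iint\frac{1\{r<\|u-v\|\le2r,\ |R(u-v)|\le2L\sigma\}}{\mu(B(u,\sigma'))}\,\mu(du)\,\mu(dv).$$

For fixed $u,v$, the vector $R(u-v)$ has law $\mathcal N(0,\|u-v\|^2I_n)$. Also, $\int\mu(B(u,\sigma'))^{-1}d\mu(u)$ is at most the size of any cover of $\mathcal K$ by sets of diameter less than $\sigma'$. By (A3),
$$\mathbb E_RI_r\le C(L\sigma/r)^n\,r^{d_0}\,(\sigma')^{-d-\eta}.$$
There are $O(\log1/\sigma)$ relevant dyadic radii $r\ge\sigma$. By Markov's inequality and Borel–Cantelli, almost surely $I_r\le\sigma^{-\eta}\mathbb E_RI_r$ for all of them, once $\sigma$ is small. Letting $\eta\to0$ along a sequence, we obtain
$$2\mathcal E=\mathbb E\|u-v\|^2\lesssim\sigma^2+\sup_{\sigma\le r\le\operatorname{diam}\mathcal K}r^2\min\{1,\sigma^{n-d}r^{d_0-n}\}.$$
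If $n-d_0\ge2$, use $\min(1,a)\le a^{2/(n-d_0)}$. Otherwise use $\min(1,a)\le a$. In both cases the supremum is $O(\sigma^{1+\gamma})$.

Finally, (A2) and (2) give $|RF(u)-RF(v)|\le C_\eta\|u-v\|^{1-\eta}$ for every small $\eta$. The second assertion follows from Jensen's inequality. ∎

We next pass to finitely many snapshots. Define
$$\hat p=\frac1s\sum_i\varphi_\sigma(\cdot-Ru_i),\qquad \hat f=\frac1{s\hat p}\sum_iy_i\,\varphi_\sigma(\cdot-Ru_i),$$
and define $\hat u$ like $\hat f$, with labels $u_i$. From now on,
$$p_0=\sigma^{\kappa+2b-n},\qquad \Omega=\{p\ge p_0\},\qquad q=\chi(p/p_0)\,p.$$
For small $\sigma$ we have $\Omega\subset\mathcal T$. Also $s\sigma^np_0\ge\sigma^{-b}$.

**Proposition 3 (Finite data).** One has $\delta\lesssim\sigma^{2b}$. There is an event $\mathcal S$ of probability $1-O(\sigma^\infty)$ on which $\hat p\ge p/3$ throughout $\Omega$, and
$$\mathbb E\Big[1_{\mathcal S}\int|\operatorname{div}(\hat fq)+\bar hq|\Big]\lesssim\sigma^b,\qquad
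\mathbb E\Big[1_{\mathcal S}\int\big(|\hat f-f|^2+\|\hat u-\bar u\|^2\big)q\Big]\lesssim\sigma^{1+\gamma}.$$

*Proof.* (a) *The cutoff.* By (6),
$$\delta\le\mathbb P(p(X)\le2p_0)\lesssim p_0\sigma^{n-d}=\sigma^{\kappa-d+2b}\le\sigma^{2b}.$$
Equation (11) gives
$$\operatorname{div}(fq)+\bar hq=\frac p{p_0}\chi'\Big(\frac p{p_0}\Big)f\cdot\nabla p,\qquad f\cdot\nabla p=p\,\pi_x\big[\sigma^{-1}(RF-f)\cdot z-h\big].$$
The first factor is bounded and is supported in $\{p\le2p_0\}$. Cauchy–Schwarz, truncation at $|Z|=L$ and Proposition 2 therefore yield
$$\int|\operatorname{div}(fq)+\bar hq|\lesssim\sigma^{(\kappa-d+2b)/2}\,\sigma^{(\gamma-1)/2}\le\sigma^b.\tag{13}$$

(b) *The empirical density.* The summands of $\hat p(x)$ lie in $[0,\sigma^{-n}]$. For $x\in\Omega$, Chernoff's bound gives
$$\mathbb P(\hat p(x)<p(x)/2)\le e^{-s\sigma^np_0/8}\le e^{-\sigma^{-b}/8}.$$
Both densities are $C\sigma^{-n-1}$-Lipschitz. A union bound over a sufficiently fine net of $\Omega$, of size polynomial in $1/\sigma$, gives $\mathcal S$.

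(c) *The fluctuations.* Put
$$\zeta(x)=\hat p(x)(\hat f(x)-f(x))=\frac1s\sum_i(y_i-f(x))\,\varphi_\sigma(x-Ru_i).$$
The summands and their gradients have mean zero. Define $V$ by
$$p(x)V(x)=\mathbb E\big[|y_1-f(x)|^2\varphi_\sigma(x-Ru_1)\big].$$
For both types of labels, $\int pV\lesssim\sigma^{d+2-\kappa}$, by Proposition 2 or by boundedness. Equation (3) gives $|\nabla f|\lesssim\sigma^{-1}\sqrt V$ on $\Omega$. Together with (4), this yields
$$\mathbb E\big(|\zeta|^2+\sigma^2|\nabla\zeta|^2\big)\lesssim(s\sigma^n)^{-1}pV+O(\sigma^\infty)\qquad\text{on }\Omega.\tag{14}$$

On $\mathcal S$ we have $q/\hat p\le3$, and $|\nabla(q/\hat p)|\lesssim\sigma^{-1}$ by (5). Since $(\hat f-f)q=\zeta q/\hat p$, equations (14) and (6) and Cauchy–Schwarz give
$$\mathbb E\Big[1_{\mathcal S}\int|\operatorname{div}((\hat f-f)q)|\Big]\lesssim\frac{(\sigma^{n-d}\,\sigma^{d+2-\kappa})^{1/2}}{\sigma\,(s\sigma^n)^{1/2}}=(s\sigma^\kappa)^{-1/2}\le\sigma^b.$$
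With (13), this proves the divergence bound. Similarly,
$$\mathbb E\Big[1_{\mathcal S}\int|\hat f-f|^2q\Big]\lesssim(s\sigma^n)^{-1}\int_\Omega V+O(\sigma^\infty).$$
For exact labels, the main term is at most $(s\sigma^np_0)^{-1}\int pV\lesssim\sigma^{1+\gamma}$. For noisy labels, $V$ is bounded and the main term is $\lesssim(s\sigma^d)^{-1}\le\sigma^2$. The argument for exact labels also applies to $\hat u$, with $\mathcal E$ in place of $\int pV$. ∎

It remains to compare the trained network with $\hat f$. Related high-order approximation results for random features appear in [20].

**Proposition 4 (Finite width).** Suppose that $\mathcal S$ holds. Except for a set of frequencies of probability $O(\sigma^\infty)$,
$$\int\big(|g-\hat f|^2+\|D-\hat u\|^2\big)q\le C\ell^8,\qquad \int|\operatorname{div}((g-\hat f)q)|\le C\ell^2.$$

*Proof.* A ball of radius $\sigma^b/2$ centred in $\{|\alpha|\le1/\ell\}$ meets that set in a region of frequency probability at least $C^{-1}\sigma^{n(1+2b)}$. By (7) and a union bound, two properties hold with probability $1-O(\sigma^\infty)$. The frequencies in $\{|\alpha|\le1/\ell\}$ form a $\sigma^b$-net of it, and $\max_j|\alpha_j|\le L/\ell$.

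Let $\mathcal B$ be a fixed ball containing the unit neighbourhood of $R\mathcal K$. The function $f^*=\hat f\,\chi(\hat p/\Lambda)$ is supported in $\mathcal B$ and satisfies $\int|f^*-\hat f|^2\hat p\le C\Lambda$. Its Fourier transform is bounded. By (5), it is also $\lesssim(\sigma|\alpha|)^{-k}$ for each $k$. Restricting Fourier inversion to $|\alpha|\le1/\ell$ therefore changes $f^*$ by $O(\sigma^\infty)$.

For such $\alpha$, rescaled polynomial reproduction and Taylor's theorem give
$$\sup_{x\in\mathcal B}\Big|e^{i\alpha\cdot x}-\sum_jc_je^{i\alpha_j\cdot x}\Big|\le C_k\sigma^{bk},\qquad\sum_j|c_j|\le C_k.$$
Insert this into a fine Riemann sum for the truncated inversion integral, choose $k$ large, and take real parts. We obtain a network within $\Lambda$ of $f^*$ on $\mathcal B$, whose weights have norms summing to at most $C\ell^{-n}$. The $\hat p$-mass outside $\mathcal B$ is $O(\sigma^\infty)$.

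Up to an additive constant, (8) equals $\int|g_w-\hat f|^2\hat p+\Lambda|w|^2$. Comparison with the network just constructed shows that the minimizer satisfies
$$\int|g-\hat f|^2\hat p\le C\Lambda\ell^{-2n}=C\ell^{n+8},\qquad |w|\le C\ell^{-n}.$$
The same proof applies to $D$. Since $q\le3\hat p$, the first assertion follows.

Now let $e=(g-\hat f)q$, a smooth function supported in $\mathcal B$. Since $q\le\sigma^{-n}\le\ell^{-n}$, we have $\|e\|_{L^2}\le C\ell^4$. Equation (5) and the bounds on $M$, $|w|$ and $|\alpha_j|$ give $\|e\|_{H^k}\lesssim\ell^{-k-C_1}$, with $C_1$ independent of $k$. By interpolation,
$$\|\nabla e\|_{L^2}\le C_k\|e\|_{L^2}^{1-1/k}\|e\|_{H^k}^{1/k}\lesssim\ell^{3-(4+C_1)/k}.$$
Taking $k$ large proves the second assertion. ∎

**Theorem 3.1 (Convergence of the learned dynamics).** Assume (A1)–(A4) and $n>d+\max(1,d-d_0)$. Define $\gamma,\kappa$ by (1), and train the network according to (7)–(8). For almost every $R$ and every $T\ge0$, there is an event $\mathcal G$ with
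$$\mathbb P(\mathcal G^c)\lesssim(1+T)e^{cT}\sigma^b$$
such that
$$\mathbb E\Big[1_{\mathcal G}\sup_{t\le T}e^{-\lambda t}|x(t)-RS(t)u|\Big]\lesssim\sigma^\gamma,\tag{15}$$
$$\mathbb E\big[1_{\mathcal G}\,\|D(x(t))-S(t)u\|\big]\lesssim e^{\lambda t}\sigma^\gamma\qquad(t\le T).\tag{16}$$
Probabilities refer to the snapshots, the frequencies and $(u,Z)$.

If $\mu$ is invariant, then for every $t\ge0$ and every $1$-Lipschitz observable $\Psi:H\to[-1,1]$,
$$\mathbb E\,\Big|\mathbb E\big[\Psi(D(x(t)))\mid\text{training}\big]-\int\Psi\,d\mu\Big|\lesssim\sigma^{(1+\gamma)/2}+(1+t)\sigma^b.\tag{17}$$

*Proof.* Discard the training outcomes excluded in Propositions 3 and 4, which have probability $O(\sigma^\infty)$. Expectations below are restricted to the remaining outcomes. The two propositions give
$$\delta+\mathbb E\Delta\lesssim\sigma^b,\qquad \mathbb E\int\big(|g-f|^2+\|D-\bar u\|^2\big)q\lesssim\sigma^{1+\gamma}.\tag{18}$$

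In the definition of $\mathcal R$, write $RF-g=(RF-f)+(f-g)$. For the first part, use Proposition 2 and truncate at $|Z|=L$. For the second, use (18) and $\pi_x[|z|^2]\lesssim1$ on $\Omega$. Since $h\in L^2(\mu)$, we obtain $\mathbb E\mathcal R\lesssim\sigma^{1+\gamma}$.

Apply Proposition 1 conditionally on the training, and average. This gives the probability bound and
$$\mathbb E\Big[1_{\mathcal G}\sup_{t\le T}e^{-\lambda t}\|\bar u(x(t))-S(t)u\|\Big]\lesssim\sigma^{(1+\gamma)/2}\big(1+\sigma^{(\gamma-1)/2}\big)\lesssim\sigma^\gamma.\tag{19}$$

On $\mathcal G$ the trajectory stays in $\Omega$, where $|x-R\bar u(x)|=\sigma|\pi_x[z]|\lesssim\sigma$. Thus (2) and (19) imply (15). Proposition 1(a) with $a=\|D-\bar u\|$, together with (18) and (19), implies (16).

Finally, Proposition 1(c) bounds the absolute value in (17) by
$$2\delta+t\Delta+\sqrt{\mathcal E}+\int\|D-\bar u\|\,q.$$
Averaging and using (18) and Proposition 2 proves (17). ∎

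Given $\varepsilon>0$, take $b$ small and apply Markov's inequality. At each fixed time, with probability tending to one,
$$\|D(x(t))-S(t)u\|\le e^{\lambda t}\,s^{-\gamma/\kappa+\varepsilon}.$$
For regular $\mu$ and $n\ge d+2$ we have $\gamma=1$, so the exponent is $1/d$ or $1/(d+2)$. For arbitrary $\mu$ and $n>\max(2d,2)$, one can take $\gamma=1-2d/n$. The branch width is at most $s^{n/\kappa+\varepsilon}$. Larger values of $b$ extend (17) to any prescribed polynomial time horizon.

#### 3.3.2 Implementation

The expectation in (8) has a closed form, because
$$\mathbb E\,e^{i\alpha\cdot(x+\sigma Z)}=e^{-\sigma^2|\alpha|^2/2}e^{i\alpha\cdot x}.$$
Write the features as exponentials with frequencies $\pm\alpha_j$. In the usual normal equations, multiply the Gram entry indexed by $(\alpha,\alpha')$ by $e^{-\sigma^2|\alpha-\alpha'|^2/2}$, and the right-hand side indexed by $\alpha$ by $e^{-\sigma^2|\alpha|^2/2}$. Forming and factoring the matrix costs $O(M^2s+M^3)$ operations. One factorization serves both $g$ and $D$.

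Let $\Pi$ be the orthogonal projection onto the span of the trunk features. The aligned-data fit of the decoder in that span is $\Pi D$. It adds at most $\sup_{v\in\mathcal K}\|v-\Pi v\|$ to the forecast error, and this term is not amplified in time.

## 4 Case studies

### 4.1 Case study 1: Dissipative PDEs

Consider the 2D Navier–Stokes, Kuramoto–Sivashinsky, viscous Burgers or Allen–Cahn equation. Take periodic boundary conditions, smooth autonomous forcing, and zero mean where appropriate. Let $H$ be the corresponding $L^2$ space with its Fourier basis.

The global attractor has finite box dimension and is bounded in every Sobolev space [21]. Let $\mathcal K$ be this attractor, or the support of an invariant measure. The energy estimate for differences gives (A1), since gradients are uniformly bounded. The Sobolev bounds give the coefficient decay in (A2), and interpolation gives
$$\|F(u)-F(v)\|\le C\|u-v\|_{H^4}\le C_\eta\|u-v\|^{1-\eta}.$$
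Hence Theorem 3.1 applies to every invariant measure of these equations. Ergodicity and hyperbolicity are not required.

For the transient ensembles of Section 2, start from a set of finite box dimension that is bounded in every Sobolev space. Let $\mathcal K$ be the closure of its forward orbit. The same estimates hold there. By (A1), the orbit up to time $C\log(1/r)$ is covered by polynomially many balls of radius $r$. Afterwards it lies within $r$ of a finite-dimensional exponential attractor [22]. Thus (A3) holds as well.

### 4.2 Case study 2: The threshold $n>d+1$

**Proposition 5.** For every integer $d\ge1$ there is a smooth flow on a $d$-torus in Euclidean space, with a regular invariant measure, such that the following hold.

(a) If $n\le d$, then for almost every $R$ the mean squared error of every decoder at time zero is bounded below, uniformly in $\sigma$.

(b) If $n=d+1$, then for a set of $R$ of positive probability even the infinite-data model $\dot x=f(x)$ fails. Namely, there are $T,\varepsilon>0$ such that, for all small $\sigma$,
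$$\mathbb P\Big(\sup_{t\le T}|x(t)-RS(t)u|\ge\varepsilon\Big)\ge\varepsilon.$$

*Proof.* Embed $\mathbb T^{d-1}$ in $\mathbb R^{d+1}$ with trivial normal bundle, and draw a small figure eight in each normal plane. This defines an immersion $\iota:\mathbb T^d\to\mathbb R^{d+1}$. Let
$$\mathcal K=\{(\iota(\theta),e^{i\theta_1},\dots,e^{i\theta_d})\}.$$
The flow advances the figure-eight parameter at unit speed, and $\mu$ is uniform in $\theta$.

(a) It suffices to take $n=d$. Almost surely $R|_{\mathcal K}$ has full rank somewhere, so by Sard's theorem its image contains a regular value. Its degree modulo two is zero, so this value has at least two preimages. Disjoint neighbourhoods of them map diffeomorphically onto the same open set. Hence $\mathbb E\|u-\mathbb E[u\mid Ru]\|^2>0$, and noise can only increase this error.

(b) Take $R$ close to the projection onto the first $d+1$ coordinates. In a small ball $U$, the set $R\mathcal K$ consists of two crossing hypersurfaces $\Sigma_1,\Sigma_2$. The velocity on each is transversal to the other.

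Let $r_i$ be the signed distance to $\Sigma_i$ and put $\xi_i=r_i/\sigma$. Let $v_i(x)$ be the velocity at the point of $\Sigma_i$ nearest to $x$, and let $\Theta$ be the standard normal distribution function. By Laplace's method, uniformly in $U$, the sheet $\Sigma_i$ contributes
$$p_i=\sigma^{-1}(a_i(x)+O(\sigma))\,\Theta'(\xi_i)\ \text{ to }p,\qquad p_i\,(v_i(x)+O(\sigma))\ \text{ to }fp,$$
with $a_i$ smooth and positive. The rest of the torus contributes $O(\sigma^\infty)$.

Orient the distances so that $\beta_1=a_2v_2\cdot\nabla r_1$ and $\beta_2=a_1v_1\cdot\nabla r_2$ are at least some $\beta>0$ on $U$. Put $Q=a_1\Theta'(\xi_1)+a_2\Theta'(\xi_2)$. Since $v_i\cdot\nabla r_i=0$, solutions of $\dot x=f(x)$ satisfy
$$\dot r_1=\frac{\beta_1\Theta'(\xi_2)}Q+O(\sigma),\qquad \dot r_2=\frac{\beta_2\Theta'(\xi_1)}Q+O(\sigma)$$
wherever $\min_i|\xi_i|$ is bounded. There, $\dot r_1+\dot r_2\ge c_1>0$. Moreover,
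$$I=\beta_2\,(1-\Theta(\xi_1))+\beta_1\Theta(\xi_2)$$
satisfies $\dot I=O(1)$, because the terms of order $1/\sigma$ cancel.

If $\beta/8\le I\le3\beta/4$, then $\xi_1\ge-1$ and $\xi_2\le1$. For a large fixed $K$, the inequalities $\xi_1>K$ and $\xi_2<-K$ cannot then both hold. So the preceding estimates apply throughout this region.

Inside a smaller ball centred on the crossing, let
$$\Gamma=\{r_1+r_2=0,\ \beta/4\le I\le\beta/2\}.$$
For a small fixed $t_1$, an orbit meeting $\Gamma$ at time $t_*$ stays in the region above for $|t-t_*|\le t_1$. It has $r_1=O(\sigma)$ at times $t_*-t_1$ and $t_*$, and $r_1\ge c_1t_1-\sigma$ at time $t_*+t_1$. The second difference of $r_1$ is therefore at least $c_1t_1-O(\sigma)$. Along a true projected trajectory in $U$, it is $O(t_1^2)$. For small $t_1$, the two paths are thus a fixed positive distance apart in the supremum norm.

The area of $\Gamma$ is of order $\sigma$, and $p$ is of order $1/\sigma$ there. Hence the flux of $fp$ through $\Gamma$ is bounded below. By (11), the flow preserves $p$. An orbit crosses $\Gamma$ at most once during $[t_1,2t_1]$, since $r_1+r_2$ increases. The probability of such a crossing is therefore $t_1$ times the flux. This proves (b) with $T=3t_1$. ∎

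### 4.3 Case study 3: The sample exponents

**Proposition 6.** For each integer $d\ge2$ there is a family of systems with common $\mathcal K$ and common regular invariant measure $\mu$, satisfying (A1)–(A4) with common constants, that has the following property. For every $s$ and every predictor, some member of the family has forecast error at least $c_2s^{-1/\kappa}$ at time one, with probability at least $c_2>0$. Here $\kappa=d$ for exact labels, and $\kappa=d+2$ for a fixed bounded noise law. The predictor may know $\mathcal K$, the exact initial state and the unprojected labels.

*Proof.* Embed the flat torus $(\mathbb R/2\pi\mathbb Z)^d$ in $\mathbb R^{2d}$, with uniform measure. Divide it into cubes of side $2\pi\rho$, where $1/\rho$ is an integer. In the cube with centre $\theta_0$, use the field
$$\pm\big(1-\chi(|\theta-\theta_0|/\rho)\big)\,A(\theta-\theta_0),$$
where $A$ generates rotation in the first two coordinates. For all choices of signs, these fields are divergence-free, of size $O(\rho)$, and uniformly Lipschitz. On a fixed fraction of each cube, the two signs give time-one states at distance at least $c_3\rho$.

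Choose independent uniform signs. Condition on the test state and on all signs except the one in its cube. With exact labels, the two possible laws of one datum have squared Hellinger distance $O(\rho^d)$. For noisy labels, add symmetric, compactly supported noise whose density has a Lipschitz square root. The squared distance is then $O(\rho^{d+2})$.

Take $\rho$ comparable to a small multiple of $s^{-1/\kappa}$. The two laws of the whole sample then have total variation distance at most $1/2$. On the stated fraction of test states, every predictor errs by at least $c_3\rho/2$ with conditional probability at least $1/4$. Averaging over the signs completes the proof. ∎

These systems share $\mathcal K$, $\mu$ and all constants, so Theorem 3.1 holds uniformly over them. Its exponents match Proposition 6.

## 5 Conclusions

A RandONet trained with input noise gives a convergent reduced model of a dissipative PDE, even when the projection is not injective on the attractor. The noise produces a reference density that the learned flow transports almost correctly. Identity (12) then transfers the stability of the PDE to the learned ODE. For regular measures, $d+1$ is the exact threshold of the method, and $n\ge d+2$ coordinates attain the optimal sample exponents.

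The results concern independent snapshots, typical initial states and exact arithmetic. Optimality refers to the class (A1)–(A4), so a method that uses the algebraic form of a particular PDE may converge faster. We have not determined whether the additional condition $n>2d-d_0$ is necessary for irregular measures.
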